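# Optimal Sparse Coding of Slow Features: Why Decorrelated Place Cells in an Open Field Are Less Sparse than Stored Templates

Claude

*Autonomous unpublished manuscript*

We analyze the last layer of the place-cell model of Franzius, Sprekeler, and Wiskott, which rotates the $J$ slowest features of an animal's configuration to make them sparse. We compare its units with *templates*, linear units whose weights store the feature vector of one location. We assume ideal Slow Feature Analysis (SFA), smooth nondegenerate movement statistics, and at most three degrees of freedom, measure sparseness by kurtosis, and let $J\to\infty$. Single units can be sparser than templates, but a complete decorrelated population cannot be so on average. In two and three dimensions it is strictly less sparse. For homogeneous movement in an open field, the optimal mean kurtosis is asymptotically $\kappa_2J$, where $\kappa_2$ is independent of the room and $0.419<\kappa_2<1-16/(3\pi^2)\approx0.460$. The upper value is that of a template. In one dimension the gap closes. The analysis rests on a new sharp inequality for functions with spectrum in a disk or a ball.

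## 1 Introduction

Franzius, Sprekeler, and Wiskott (2007) obtain place cells, head-direction cells, and spatial view cells in two steps. SFA first extracts oscillating, nonlocalized functions of the animal's configuration. Sparse coding then combines these into localized firing fields. The authors show that the outputs of the first step are eigenfunctions of a differential operator. The second step is studied by simulation, using independent component analysis (ICA), rotations of maximal kurtosis, and competitive learning.

There is an obvious guess for what the second step computes. A unit can be tuned to a location by copying the SFA output at that location into its weights. We call such a unit a *template*. The simulated ICA units have compact fields spread over the room, as a population of templates would. We therefore ask: **does the sparsest rotation of the slow features consist of templates, and if not, is it sparser than they are?**

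For a single unit, one can do better than a template. We show that in a complete decorrelated population such gains are always paid for by other units, so that the kurtosis of templates is an asymptotic upper bound for the population mean. In two and three dimensions a geometric obstruction keeps every rotation a fixed distance below this bound. In the plane the loss is less than 9%. On a track, which serves as the comparison case, there is no loss to leading order.

Section 2 states the problem, section 3 develops the general theory, and section 4 applies it to the open field and the linear track. Technical sections are marked by a *, and all proofs are given in the appendix.

## 2 Slow Feature Analysis and sparse coding

The configuration space $V$ is the closure of a bounded connected Lipschitz domain in $\mathbb R^a\times\mathbb T^{d-a}$, with $d\le3$. This includes intervals, circles, rooms, and rooms combined with head direction. The movement statistics enter through the occupancy density $p(s)$ and the matrix $K(s)$ of second moments of the velocity. We assume that both are smooth on $V$, with $p>0$ and $K$ positive definite. Averages with respect to $p$ are written $\langle\cdot\rangle$.

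In an unrestricted function space, the SFA outputs $g_1,g_2,\dots$ are the nonconstant orthonormal eigenfunctions of

$$\mathcal D=-p^{-1}\nabla\cdot pK\nabla$$

with the natural (Neumann) boundary condition, ordered by increasing eigenvalue (Franzius, Sprekeler, and Wiskott, 2007). Let $\mathcal G_J$ be the span of the first $J$ outputs. A *rotation* is an orthonormal basis $f=(f_1,\dots,f_J)$ of $\mathcal G_J$. Its units have zero mean and unit variance and are decorrelated, so $\langle f_j^4\rangle$ is the kurtosis of unit $j$.

**Optimization problem:** *Among all rotations, maximize*

$$\Psi(f):=\frac1{J^2}\sum_{j=1}^J\langle f_j^4\rangle . \tag{1}$$

We denote the maximum by $\Psi_J^*$ and call a maximizer an *optimal rotation*. The template centered at $s$ is the unit-variance function

$$\tau_s:=\frac{\Pi(s,\cdot)}{\sqrt{\Pi(s,s)}},\qquad \Pi(s,s'):=\sum_{j=1}^Jg_j(s)g_j(s'). \tag{2}$$

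## 3 Theoretical methods

### 3.1 The shape of templates*

Let $B\subset\mathbb R^d$ be the centered ball of volume one. Let $\mathcal B$ be the space of real functions $u\in L^2(\mathbb R^d)$ whose Fourier transform $\hat u(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}dx$ vanishes outside $B$. Define

$$\hat k=1_B,\qquad T:=1_B*1_B*1_B,\qquad E:=\int k^4=\int_BT .$$

Then $k(0)=\|k\|=1$, and every $u\in\mathcal B$ satisfies $|u|\le\|u\|$, where $\|\cdot\|$ is the $L^2$ norm. For $d=1$, $k$ is the sinc function, and for $d=2$ it is the Airy profile. We will see that

$$E=\tfrac23,\qquad 1-\tfrac{16}{3\pi^2},\qquad \tfrac{34}{105}\qquad\text{for } d=1,2,3 .$$

The movement statistics determine a local length scale $A$, a probability measure $\mu$, and a weight $w$:

$$Z:=\int_V\frac{ds}{\sqrt{\det K}},\qquad A(s):=\Big(\frac ZJ\Big)^{1/d}K(s)^{1/2},$$

$$d\mu:=\frac{ds}{Z\sqrt{\det K}},\qquad w:=\frac1{Zp\sqrt{\det K}},\qquad W:=\int w\,d\mu .$$

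Movement is *homogeneous* if $p$ and $K$ are constant. In that case $w=W=1$.

We use two classical facts. The Neumann heat kernel bound (Davies, 1989) and Weyl's law give a constant $c$ such that

$$\Pi(s,s)\le cJ\quad\text{on }V. \tag{3}$$

The local Weyl law (Hörmander, 1968) gives, as $J\to\infty$,

$$p(s)\det A(s)\;\Pi\big(s+A(s)x,\;s+A(s)y\big)\to k(x-y), \tag{4}$$

uniformly for bounded $x,y$ and for $s$ in compact subsets of the interior. Omitting the constant function or part of the last eigenspace changes $\Pi$ by $o(J)$ there and does not affect (4).

An interior template therefore has the asymptotic shape

$$\tau_s(s+A(s)x)\approx\sqrt{Jw(s)}\,k(x). \tag{5}$$

Since $\|k\|=1$, this profile accounts for all of its variance in the limit. With (3) we get $\langle\tau_s^4\rangle/J\to Ew(s)$. Hence $EW$ is the value of (1) to be expected from templates with centers distributed according to $\mu$.

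### 3.2 A sharp inequality for a single unit*

The function $k$ does not maximize $\int u^4$ on the unit sphere of $\mathcal B$. It is not even a critical point, because $T$ is not constant on $B$. It does become the maximizer once we charge a price for each frequency.

**Theorem 1** *Let $d\le3$. Every $u\in\mathcal B$ with $\|u\|=1$ satisfies*

$$\int u^4\;\le\;\mathcal Y(u):=\int_B(2T-E)\,|\hat u|^2 . \tag{6}$$

*Equality holds exactly for the functions $\pm k(\cdot-x)$. If the two sides of (6) differ by $o(1)$ along a sequence of unit vectors, then the distance of these vectors from this set of functions tends to zero.*

The weight $2T-E$ decreases with $|\xi|$ and has mean $E$. So a unit can be sparser than a template only by taking more than its share of the slow components. A rotation conserves the total power in each component, which leads to the upper bound in the next theorem.

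### 3.3 The optimal population*

**Theorem 2** *Under the assumptions of section 2, the limit $\kappa:=\lim_{J\to\infty}\Psi_J^*$ exists. It depends only on $d$ and on the distribution of $w$ under $\mu$, and*

$$\theta_d\,EW\;\le\;\kappa\;\le\;(E-c_d)\,W. \tag{7}$$

*Here $\theta_1=1$, $\theta_2=0.912$, $\theta_3=0.803$, and $c_1=0$. The constants $c_2$ and $c_3$ are strictly positive and independent of the environment and the movement statistics.*

## 4 Results

### 4.1 Open field

If the slow features are invariant to head direction, the configuration space is the room and $d=2$. If they depend on both position and head direction, then $d=3$. For homogeneous movement, Theorem 2 yields two universal constants,

$$0.419<\kappa_2<1-\frac{16}{3\pi^2},\qquad 0.260<\kappa_3<\frac{34}{105}.$$

The optimal population is thus strictly less sparse than templates. Its units also differ from templates in shape, although most of their variance still lies in a single field.

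**Theorem 3** *Let $d\in\{2,3\}$.*

*(a) Let $V'$ be a compact subset of the interior of $V$, and let $\eta>0$. There is an $\varepsilon>0$ such that, for all large $J$, every rotation has at most $\eta J$ units within $L^2(p)$-distance $\varepsilon$ of some $\pm\tau_s$ with $s\in V'$.*

*(b) Let movement be homogeneous and let $r_J\to\infty$, however slowly. Optimal rotations satisfy*

$$\liminf_{J\to\infty}\;\frac1J\sum_{j=1}^J\;\sup_{s\in V}\int_{|s'-s|\le r_JJ^{-1/d}}f_j^2\,p\,ds'\;\ge\;2\theta_d-1 .$$

*This bound exceeds $0.82$ for $d=2$ and $0.60$ for $d=3$.*

### 4.2 Linear track

Franzius, Sprekeler, and Wiskott reduce the linear track to a circle. Pure head-direction codes are also one-dimensional. Here the obstruction is absent, and $\kappa=\frac23W$.

**Theorem 4** *Let $d=1$. For any sequence of optimal rotations, all but $o(J)$ units lie within $L^2(p)$-distance $o(1)$ of templates $\pm\tau_{s_j}$. The empirical distribution of the centers $s_j$ converges weakly to $\mu$.*

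By (5), the central lobe of a typical field at $s$ has asymptotic half-width $Z\sqrt{K(s)}/J$. Field size is proportional to the local root-mean-square speed and independent of occupancy. This proves, for $d=1$ and large $J$, a prediction that those authors drew from a WKB approximation.

## 5 Discussion

Two separate facts decide the comparison with templates. Completeness prevents a population from profiting from the unusually sparse functions that the slow subspace contains. Decorrelation would then require templates to sit at mutual distances where $k$ vanishes. On a line these distances are the nonzero integers, and a lattice meets all the conditions at once. In two or three dimensions only finitely many centers can do so.

### Related work

Sparse coding of grid-like inputs was studied numerically by Franzius, Vollgraf, and Wiskott (2007). Sengupta et al. (2018) derive localized receptive fields from a different objective, nonnegative similarity matching. In quantum chemistry, (1) is the orbital localization criterion of von Niessen (1972); see Marzari et al. (2012). Sogge and Zelditch (2010) consider the same functional on a single eigenspace of the sphere. We know of no earlier result that gives the upper bound (7) for the disk or the ball.

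Garsia, Rodemich, and Rumsey (1969) found the maximum $0.6869\ldots$ of $\int u^4$ for a single unit with $d=1$. Any bound of this kind exceeds $E$, so it cannot give (7). For $d=2$, the inequality of Beckner (1975) gives $16/27\approx0.593$. The kernel $T$ and expansions around $1_B$ appear in the work of Christ (2015) on Fourier transforms of indicator functions. The reduction to even nonnegative Fourier transforms is familiar from sharp restriction theory (Foschi, 2015). The obstruction in higher dimensions is a theorem of Fuglede (2001), which Theorem 1 allows us to turn into a loss of kurtosis.

### Future perspectives

We have not determined $\kappa_2$ or $\kappa_3$, and our proof gives no numerical value for $c_2$ or $c_3$. The results are asymptotic and give no error bounds for the small values of $J$ used in the original simulations. The upper bound in (7) and Theorem 3(a) apply to every rotation, including those found by CuBICA (Blaschke and Wiskott, 2004). The other population results concern the global maximum of (1). Whether (6) holds for $d\ge4$ remains open.

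### Conclusion

For many ideal slow features, the kurtosis of templates bounds the mean kurtosis of any rotation. The optimal rotation approaches this bound on a track and stays strictly below it in an open field.

## 6 Appendix*: Proofs of Theorems

### Proof of Theorem 1

Let $b$ be the radius of $B$ and put $\psi:=1_B*1_B$. We use Beckner's inequality in the form

$$\int u^4\le C\,\|\hat u\|_{4/3}^4,\qquad C:=\Big(\frac4{3\sqrt3}\Big)^d. \tag{8}$$

**Lemma 1** *(a) On $B$ we have $T\ge\frac34E$, and $E$ has the values stated in section 3.1.*

*(b) If $v\in\mathcal B$ is even and $v(0)=0$, then $\int k^2v^2\le\rho\|v\|^2$, where*

$$\rho=\frac1{2\pi^2},\qquad \frac12-E,\qquad \frac{11}{420}\qquad\text{for } d=1,2,3.$$

*Proof of (a).* As a convolution of radially nonincreasing functions, $T$ is radially nonincreasing. Let $T_1$ be its value on $\partial B$. The function

$$(r_1,\dots,r_4)\mapsto(1_{r_1B}*\dots*1_{r_4B})(0)$$

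is $C^1$ and homogeneous of degree $3d$. At $(1,1,1,1)$ its value is $E$ and each partial derivative is $dT_1$. Euler's identity gives $T_1=\frac34E$.

Now $T_1$ is the mean of $\psi(\xi)$, where $\xi$ joins a fixed boundary point to a uniform point of $B$. In terms of $\sigma=|\xi|/b\in[0,2]$, this gives:

| $d$ | $\psi$ | density of $\sigma$ | $T_1$ |
|---|---|---|---|
| 1 | $1-\frac\sigma2$ | $\frac12$ | $\frac12$ |
| 2 | $\frac2\pi\big(\arccos\frac\sigma2-\frac\sigma2\sqrt{1-\sigma^2/4}\big)$ | $\frac2\pi\sigma\arccos\frac\sigma2$ | $\frac34-\frac4{\pi^2}$ |
| 3 | $1-\frac34\sigma+\frac1{16}\sigma^3$ | $\frac32\sigma^2(1-\frac\sigma2)$ | $\frac{17}{70}$ |

*Proof of (b).* The function $h=\hat v$ is real and even, with zero integral.

For $d=1$, its primitive $H(\xi)=\int_{-1/2}^\xi h$ vanishes at $0$ and $\pm\frac12$. Wirtinger's inequality gives

$$\int k^2v^2=-\iint|\xi-\xi'|\,h(\xi)h(\xi')=2\int_B H^2\le\frac{\|h\|^2}{2\pi^2}.$$

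For $d=2,3$, expand $h=\sum h_{\ell m}(|\xi|)Y_{\ell m}$ in spherical harmonics that are orthonormal for the uniform probability measure. Only even $\ell$ occur. Then

$$v(x)=\sum i^\ell\,Y_{\ell m}(x/|x|)\int_Bh_{\ell m}(|\xi|)\,j_\ell(2\pi|x||\xi|)\,d\xi,$$

where $j_\ell(t)=\Gamma(\frac d2)(2/t)^{d/2-1}\mathsf J_{\ell+d/2-1}(t)$ and $\mathsf J_\nu$ is the Bessel function.

Put $I_\ell(x):=\int_Bj_\ell(2\pi|x||\xi|)^2d\xi$ and $r:=2\pi b|x|$. The Bessel recurrences give $t(\mathsf J_\nu^2-\mathsf J_{\nu+2}^2)=2(\nu+1)(\mathsf J_{\nu+1}^2)'$. Integrating,

$$I_\ell-I_{\ell+2}=\frac{2\ell+d}{d}\,\Gamma\big(\tfrac d2+1\big)^2\Big(\frac2r\Big)^d\,\mathsf J_{\ell+d/2}(r)^2 .$$

For $\ell=0$ the right side is $k(x)^2$. Hence $I_\ell\le I_0-k^2$ for all even $\ell\ge2$.

In the term $\ell=0$, we may subtract from $j_0$ its mean $k(x)$ over $B$, because $\int h=0$. Its squared norm is then also $I_0-k^2$. By Cauchy–Schwarz, the spherical mean of $v^2$ is at most $(I_0-k^2)\|v\|^2$. So (b) holds with $\rho=\int k^2I_0-E$.

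For $d=2$ we have $I_0=\mathsf J_0^2+\mathsf J_1^2$. In polar coordinates, $k^2dx=2r^{-1}\mathsf J_1^2\,dr=-dI_0$. Thus $\int k^2I_0=\frac12$.

For $d=3$, Plancherel's theorem shows that $\int k^2I_0$ is the mean of $\psi(|\xi|(\omega-\omega'))$, with $\xi$ uniform in $B$ and $\omega,\omega'$ uniform on the unit sphere, all independent. The first and third moments of $|\xi|/b$ are $\frac34$ and $\frac12$. Those of $|\omega-\omega'|$ are $\frac43$ and $\frac{16}5$. The mean is therefore $1-\frac34+\frac1{10}=\frac7{20}$, and $\frac7{20}-\frac{34}{105}=\frac{11}{420}$. ∎

Define the *deficit* $\delta(u):=\mathcal Y(u)-\int u^4$. Lemma 1(a) gives $\mathcal Y(u)\ge\frac E2\|u\|^2$. Let $\delta_*$ be the infimum of $\delta$ on the unit sphere. It is finite, and $\delta_*\le\delta(k)=0$.

**Step 1: The derivative in the direction of $k$.** Let $\|u\|=1$ and suppose $U:=\hat u\ge0$. Write

$$u=\alpha k+v,\qquad \alpha:=\int U>0,\qquad h:=\hat v,\qquad \beta^2:=\|v\|^2=1-\alpha^2 .$$

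Then $v$ is even and $v(0)=0$. Differentiation gives

$$\frac{d}{dt}\,\delta\Big(\frac{u+tk}{\|u+tk\|}\Big)\Big|_{t=0}=4\big(M-\alpha\,\delta(u)\big), \tag{9}$$

where

$$M:=\int TU+\alpha\int TU^2-\alpha E-\int u^3k .$$

Inserting $u=\alpha k+v$ and using $\int k^3v=\int Th$, we find

$$M=\int_BT\,(\beta^2h+\alpha h^2)-2\alpha\int k^2v^2-\int kv^2u .$$

To bound the first integral, write $T=\frac34E+S$, where $S\ge0$ on $B$ and $\int_BS=\frac E4$. Since $\int h=0$ and $\beta^2h+\alpha h^2\ge-\beta^4/(4\alpha)$, this integral is at least

$$\frac34E\alpha\beta^2-\frac{E\beta^4}{16\alpha}.$$

The second integral is at most $\rho\beta^2$ by Lemma 1(b).

For the third, (8) and Hölder's inequality on $B$ give

$$\int v^4\le C\beta^4,\qquad \int u^4\le C\|U\|_1^2\|U\|_2^2=C\alpha^2. \tag{10}$$

Hence $|\int kv^2u|\le\|kv\|_2\|v\|_4\|u\|_4\le\beta^2\sqrt{\rho C\alpha}$.

Altogether,

$$M\ge\alpha\beta^2G(\alpha),\qquad G(\alpha):=\frac{3E}4-\frac E{16}\big(\alpha^{-2}-1\big)-2\rho-\sqrt{\frac{\rho C}\alpha}. \tag{11}$$

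The function $G$ is increasing. The constants are as follows, with the first three numerical columns rounded.

| $d$ | $E$ | $\rho$ | $C$ | $E/(2C)$ | $G(0.59)$ |
|---|---|---|---|---|---|
| 1 | 0.66667 | 0.05066 | 0.76980 | $>0.433$ | $>0.063$ |
| 2 | 0.45962 | 0.04038 | 0.59259 | $>0.387$ | $>0.008$ |
| 3 | 0.32381 | 0.02619 | 0.45618 | $>0.354$ | $>0.010$ |

In each case $E/(2C)>0.59^2=0.3481$ and $G(0.59)>0$.

**Step 2: The inequality.** Take any minimizing sequence for $\delta$ on the unit sphere. Replacing $\hat u$ by the even function $|\hat u|$ preserves $\mathcal Y$ and does not decrease $\int u^4=\|\hat u*\hat u\|^2$. The modified sequence $u_n$ is thus again minimizing, and Step 1 applies to it.

By (10),

$$C\alpha_n^2\ge\mathcal Y(u_n)-\delta(u_n)\ge\frac E2-o(1),$$

so $\alpha_n>0.59$ for large $n$.

The function of $t$ in (9) has a uniformly bounded second derivative for $|t|\le\frac12$. Its value at $0$ is within $o(1)$ of its infimum, so its derivative at $0$ tends to zero. With (11) we obtain

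$$0\le\alpha_n\beta_n^2\,G(0.59)\le M_n=\alpha_n\delta_*+o(1).$$

This forces $\delta_*=0$, which is (6), and also $\beta_n\to0$.

For $0<t:=\|u\|^2\le1$ and $\tilde u:=u/\|u\|$, it follows that

$$\delta(u)=t(1-t)\,\mathcal Y(\tilde u)+t^2\delta(\tilde u)\;\ge\;\frac E2\,t(1-t). \tag{12}$$

**Step 3: Equality.** Let $\|u\|=1$ and $\delta(u)=0$. Step 2, applied to the constant sequence, shows that $U=\hat u$ has modulus $1_B$. Then $\int u^4=E$, and hence $|U*U|=\psi$.

Equality in the triangle inequality gives $U(\xi)U(\xi')=\Phi(\xi+\xi')$ for almost all pairs in $B$. Here $\Phi=(U*U)/\psi$ is continuous in the interior of $2B$. So $U$ has a continuous version in the interior of $B$, which satisfies $U(\xi)U(\xi')=U(0)U(\xi+\xi')$ wherever all three points lie there. Thus $U(\xi)=U(0)e^{-2\pi ix\cdot\xi}$ for some $x$, and $U(0)=\pm1$ because $u$ is real.

**Step 4: Stability.** Let $\|u_n\|=1$ and $\delta(u_n)\to0$. Then $\|u_n\|_\infty^2\ge\int u_n^4\ge\frac E2-o(1)$. After translation, a subsequence therefore converges weakly, and hence pointwise, to some $u\ne0$.

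The lemma of Brezis and Lieb (1983) states that $\int u_n^4=\int u^4+\int(u_n-u)^4+o(1)$ for a sequence that is bounded in $L^4$ and converges pointwise. Weak convergence gives the same splitting for $\mathcal Y$ and $\|\cdot\|^2$. Hence

$$\delta(u)+\delta(u_n-u)\to0.$$

By (12), $\|u\|=1$ and $\delta(u)=0$. The convergence is thus strong, and Step 3 identifies the limit. The argument applies to every subsequence, which proves the theorem. ∎

We record a consequence. Call $u\in\mathcal B$ with $\|u\|\le1$ *$\varepsilon$-good* if it lies within distance $\varepsilon$ of some $\pm k(\cdot-x)$. By Theorem 1 and (12), there is a $\gamma(\varepsilon)>0$ such that

$$\delta(u)\ge\gamma(\varepsilon)\|u\|^2\quad\text{unless $u$ is $\varepsilon$-good.} \tag{13}$$

### Proof of Theorem 2

**Blocks.** Fix a large integer $L$ and put $\Omega=[0,L]^d$. Cover most of the interior of $V$ by finitely many small disjoint cubes. Freeze $A$ in each cube, and tile the cube by translates of $A\Omega$, discarding those that protrude. This gives *blocks* $V_m=s_m+A_m\Omega$, for $m=1,\dots,n$.

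Define $R_m:\mathcal G_J\to L^2(\mathbb R^d)$ by

$$R_mf(x):=1_\Omega(x)\sqrt{p(s_m+A_mx)\det A_m}\;f(s_m+A_mx).$$

By (4), we can choose the cubes and a threshold $J_L$ so that the following hold for all $J\ge J_L$:

- The blocks miss a set of volume at most $1/L$.
- On each block, $p$ and $A$ differ from $p(s_m)$ and $A_m$ by a relative error of at most $1/L$.
- The kernel of $R_mR_m^*$ differs from $k(x-y)$ by at most $L^{-3d}$ on $\Omega^2$.

From now on, $o(1)$ denotes a quantity that tends to zero as $L\to\infty$, uniformly in $J\ge J_L$ and $m$, and $o(J)$ means $J\cdot o(1)$. Each block has $\mu$-measure $(1+o(1))L^d/J$. Hence $nL^d=J+o(J)$, and the empirical distribution of the weights $w_m:=w(s_m)$ approaches the distribution of $w$ under $\mu$.

Let $P$ be the orthogonal projection onto $\mathcal B$. The map

$$\iota:\mathcal G_J\to\bigoplus_m\mathcal B,\qquad \iota f:=(PR_mf)_m,$$

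is a contraction. We call $f_{jm}:=PR_mf_j$ the *pieces* of $f_j$.

A family $(e_i)$ in a Hilbert space is a *Bessel family* if $\sum_i(e,e_i)^2\le\|e\|^2$ for all $e$. The Bessel families of $J$ vectors in $\mathcal G_J$ are the images of $(g_j)$ under contractions.

**Lemma 2** *Every rotation satisfies*

$$\sum_j\|f_{jm}\|^2=L^d(1+o(1)),\qquad\sum_j\mathcal Y(f_{jm})=L^d(E+o(1)). \tag{14}$$

*Every Bessel family of $J$ vectors in $\mathcal G_J$ satisfies*

$$\sum_{j,m}\|R_mf_j-f_{jm}\|^2=o(J),\qquad\Psi(f)=\frac1J\sum_{j,m}w_m\int f_{jm}^4+o(1). \tag{15}$$

*Proof.* Let $\phi$ be $1_B$ or $(2T-E)1_B$, with inverse Fourier transform $\check\phi$. For a rotation,

$$\sum_j\int\phi\,|\widehat{R_mf_j}|^2=\iint_{\Omega^2}\check\phi(x-y)\,k(x-y)\,dx\,dy+o(1).$$

The product $\check\phi k$ is integrable, with integral $\int\phi$. Dominated convergence gives (14).

Summing over $m$ yields $\operatorname{tr}(1-\iota^*\iota)=o(J)$. Hence $\sum_j(\|f_j\|^2-\|\iota f_j\|^2)=o(J)$ for every Bessel family of $J$ vectors. This sum equals the total squared norm outside the blocks plus the first sum in (15), so both are $o(J)$.

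By (3), $f_j^2\le cJ$. The region outside the blocks therefore contributes $o(1)$ to $\Psi$. Inside a block, a change of variables gives

$$\frac1J\int_{V_m}f_j^4\,p=(w_m+o(1))\int(R_mf_j)^4 .$$

Both $R_mf_j$ and $f_{jm}$ are uniformly bounded. For bounded functions,

$$\int|u^4-v^4|\le\text{const}\cdot\|u-v\|\,(\|u\|+\|v\|). \tag{16}$$

Summing (16) over $j,m$ and using Cauchy–Schwarz completes the proof. ∎

Combining (14) and (15), every rotation satisfies

$$\Psi(f)=EW-\frac1J\sum_{j,m}w_m\,\delta(f_{jm})+o(1). \tag{17}$$

**Lemma 3** *Let $(e_i)$ be a Bessel family of $J+o(J)$ vectors in $\bigoplus_m\mathcal B$ with $\sum_{i,m}\int_{\mathbb R^d\setminus\Omega}e_{im}^2=o(J)$. Then*

$$\Psi_J^*\ge\frac1J\sum_{i,m}w_m\int e_{im}^4-o(1).$$

*Proof.* By discarding vectors or adding zero vectors, we may assume there are exactly $J$. Then $f_i:=\iota^*e_i$ is a Bessel family in $\mathcal G_J$. The functional $\Psi$ is convex, and the contractions form the convex hull of the orthogonal matrices. Hence $\Psi(f)\le\Psi_J^*$. By (15) and (16), it remains to show that

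$$\sum_i\|\iota\iota^*e_i-e_i\|^2=o(J).$$

Let $\Theta:=P1_\Omega P$. Then $\operatorname{tr}\Theta=L^d$ and $\operatorname{tr}\Theta^2=\iint_{\Omega^2}k(x-y)^2=L^d(1-o(1))$. Consequently

$$\operatorname{tr}\Theta^3\ge\frac{(\operatorname{tr}\Theta^2)^2}{\operatorname{tr}\Theta}=L^d(1-o(1)).$$

The kernel estimate gives $\operatorname{tr}(\Theta R_mR_m^*)=\operatorname{tr}\Theta^3+o(L^d)$. Expanding the Hilbert–Schmidt norm,

$$\Big\|\iota\iota^*-\bigoplus_m\Theta\Big\|_{HS}^2\le J+nL^d-2n\operatorname{tr}\Theta^3+o(J)=o(J).$$

For a Bessel family and any operator $X$, we have $\sum_i\|Xe_i\|^2\le\|X\|_{HS}^2$. Finally, $\|\Theta e_{im}-e_{im}\|\le\|(1-1_\Omega)e_{im}\|$. These three estimates prove the claim. ∎

**Existence and universality of the limit.** Consider two environments, possibly identical, with the same $d$ and the same distribution of $w$. Quantities of the second carry a prime.

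In the first, choose $J\ge J_L$ such that $\Psi_J^*$ is within $1/L$ of its limit superior, and take an optimal rotation $f$. In the second, use the same $L$ and let $J'$ be much larger than $J$.

Form $\lfloor n'/n\rfloor$ copies of the $n$ blocks of the first environment. Assign them to distinct blocks of the second in order of increasing weight. The mean difference between matched weights is $o(1)$.

The corresponding copies of the vectors $\iota f_j$ form a Bessel family of $J'+o(J')$ vectors. By the first part of (15), they satisfy the support condition of Lemma 3. By (14), the pieces in any one block have fourth moments summing to $O(L^d)$, so the change of weights costs only $o(1)$. Lemma 3 and (15) give

$$\liminf_{J'\to\infty}\Psi'^{\,*}_{J'}\ge\limsup_{J\to\infty}\Psi_J^*-o(1).$$

Letting $L\to\infty$ and exchanging the two environments proves both assertions.

**The lower bound.** Let $\Lambda$ be a lattice of covolume one with dual lattice $\Lambda^*$. Define

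$$N(\xi):=\sum_{\zeta\in\Lambda^*}1_B(\xi+\zeta),\qquad\hat e:=N^{-1/2}\ \text{on }B,\qquad \hat e:=0\ \text{elsewhere}.$$

Since $\sum_\zeta\hat e(\xi+\zeta)^2\le1$, the translates $e(\cdot-\lambda)$, $\lambda\in\Lambda$, form a Bessel family. Place those with $\lambda\in\Omega$ in every block. Lemma 3 then gives $\kappa\ge W\int e^4$.

Convexity and the bound $1-N^{-1/2}\le(1-2^{-1/2})(N-1)$ for positive integers $N$ give

$$\int e^4\ge E+4\int k^3(e-k)\ge E-(4-2\sqrt2)\sum_{\zeta\ne0}\int_BT(\xi)\,1_B(\xi+\zeta)\,d\xi .$$

Suppose $|\zeta|\ge\sqrt2\,b$. The fraction of the sphere $|\xi|=r$ that lies in $B-\zeta$ is then nondecreasing for $r\le b$, because $(r^2+|\zeta|^2-b^2)/r$ decreases there. Since $T$ is nonincreasing in $r$, Chebyshev's integral inequality bounds the last integral by $E\psi(\zeta)$. If all nonzero $\zeta$ satisfy this condition, then

$$\int e^4\ge E\Big(1-(4-2\sqrt2)\sum_{\zeta\ne0}\psi(\zeta)\Big).$$

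We choose the lattices as follows.

- For $d=1$, take $\Lambda^*=\mathbb Z$. The sum is zero.
- For $d=2$, take $\Lambda^*$ hexagonal. Only six vectors contribute, each of length $1.9046\ldots b$. The sum is less than $0.0745$.
- For $d=3$, take $\Lambda^*$ body-centered cubic. Only eight vectors contribute, each of length $1.7588\ldots b$. The sum is less than $0.1675$.

These bounds give the stated values of $\theta_d$.

**The upper bound.** Equations (12) and (17) give $\kappa\le EW$. For the strict gap we use the following theorem (Fuglede, 2001; see also Iosevich and Rudnev, 2003): for $d\in\{2,3\}$, every family of pairwise orthogonal exponentials on a ball is finite. Equivalently, there is no infinite sequence $(x_i)$ with $k(x_i-x_j)=0$ for all $i\ne j$.

**Lemma 4** *Let $d\in\{2,3\}$ and $\eta>0$. There are $\varepsilon_0>0$ and $L_0$ with the following property. If $L\ge L_0$ and $X\subset[0,L]^d$ satisfies $|k(x-y)|\le\varepsilon_0$ for all distinct $x,y\in X$, then $|X|\le\eta L^d$.*

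*Proof.* Otherwise there are counterexamples $X_\nu$ with $L_\nu\to\infty$ and $\varepsilon_\nu\to0$. Choose radii $r_i$ with $\sum_i i\,(2/r_i)^d<\eta$.

If $r_i\le L_\nu$, cover $[0,L_\nu]^d$ by at most $(2L_\nu/r_i)^d$ cubes of side $r_i$. This shows that at most $i\,(2L_\nu/r_i)^d$ points have fewer than $i$ points of $X_\nu$ within sup-distance $r_i$. Some point of $X_\nu$ therefore has at least $i$ points within distance $r_i$, simultaneously for all $i$ with $r_i\le L_\nu$.

Move this point to the origin and enumerate $X_\nu$ by distance from it. For each $i$, the $i$-th point stays bounded as $\nu\to\infty$. A diagonal subsequence yields an infinite sequence with $k(x_i-x_j)=0$ for $i\ne j$, a contradiction. ∎

Apply Lemma 4 with $\eta=\frac12$, and fix $\varepsilon<\frac14\min(1,\varepsilon_0)$. Suppose a piece $f_{jm}$ of a rotation is $\varepsilon$-good, with center $x_j$. Then

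$$\big|\big(R_mf_j,\,k(\cdot-x_j)\big)\big|\ge1-\varepsilon. \tag{18}$$

This implies $x_j\in\Omega$, since otherwise at most half of the squared norm of $k(\cdot-x_j)$ would lie in $\Omega$.

Now take two good pieces $f_{im}$ and $f_{jm}$ in the same block. Since $f_i\perp f_j$ and $PR_m$ is a contraction,

$$|(f_{im},f_{jm})|\le\sqrt{(1-\|f_{im}\|^2)(1-\|f_{jm}\|^2)}\le2\varepsilon .$$

Hence $|k(x_i-x_j)|\le4\varepsilon$. By Lemma 4, each block has at most $L^d/2$ good pieces.

By (14), the remaining pieces in the block have total squared norm at least $L^d(\frac12-o(1))$. Inserting (13) into (17) gives

$$\kappa\le\big(E-\tfrac12\gamma(\varepsilon)\big)W.$$

The constant $c_d:=\frac12\gamma(\varepsilon)$ depends only on $d$. ∎

### Proof of Theorem 3

**(a)** For fixed $L$ and large $J$, cover $V'$ by at most $c'J/L^d$ sets of the form $s+A(s)\Omega$. Here $s$ ranges over a fixed compact subset of the interior, and $c'$ is independent of $L$. Apply Lemma 4 with $\eta/c'$ in place of $\eta$, and fix $L\ge L_0$ and $\varepsilon<\frac13\min(1,\varepsilon_0)$.

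If two orthonormal units lie within $\varepsilon$ of signed templates, these templates have correlation at most $2\varepsilon$ in absolute value. If their centers have coordinates $x,y$ in the same covering set, then (2) and (4) give $|k(x-y)|\le\varepsilon_0$ for large $J$. Each covering set thus contains at most $\eta L^d/c'$ such centers, and (a) follows.

**(b)** Put $t_{jm}:=\|f_{jm}\|^2$. Since $w=1$, equations (7), (12), and (17) give, for large $J$,

$$\frac1J\sum_{j,m}t_{jm}(1-t_{jm})\le2(1-\theta_d)+o(1).$$

By (14), $\frac1J\sum_{j,m}t_{jm}=1-o(1)$. Since $\sum_mt_{jm}\le1$ for each $j$,

$$\frac1J\sum_j\max_mt_{jm}\ge\frac1J\sum_{j,m}t_{jm}^2\ge2\theta_d-1-o(1).$$

Moreover, $t_{jm}\le\int_{V_m}f_j^2p$. For fixed $L$, every block eventually has diameter less than $r_JJ^{-1/d}$. Let $J\to\infty$ and then $L\to\infty$. ∎

### Proof of Theorem 4

For $d=1$ we have $\kappa=EW$. By (17), optimal rotations satisfy $\sum_{j,m}\delta(f_{jm})=o(J)$ for large $J$.

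Fix $\varepsilon<\frac14$. By (13), the pieces that are not $\varepsilon$-good have total squared norm $o(J)$. All pieces together have squared norm $J-o(J)$, and a unit has at most one good piece. Hence $J-o(J)$ units have a good piece.

Let $f_{jm}$ be good, with center $x_j\in\Omega$, and put $s_j:=s_m+A_mx_j$. The kernel estimate gives

$$\|R_m\tau_{s_j}-1_\Omega\,k(\cdot-x_j)\|=o(1).$$

By (18), $|(R_mf_j,R_m\tau_{s_j})|\ge1-\varepsilon-o(1)$. Both $f_j$ and $\tau_{s_j}$ therefore have squared norm at most $2\varepsilon+o(1)$ outside $V_m$, and

$$|\langle f_j\,\tau_{s_j}\rangle|\ge1-3\varepsilon-o(1).$$

Finally, by (14), a block contains at most $(1+o(1))L/(1-\varepsilon)^2$ good pieces, while its $\mu$-measure is $(1+o(1))L/J$.

Let $J\to\infty$, then $L\to\infty$, then $\varepsilon\to0$, and choose $L$ and $\varepsilon$ as functions of $J$ by a diagonal argument. Then all but $o(J)$ units approach signed templates. Every weak limit of the empirical distribution of their centers is a probability measure bounded above by $\mu$, and so equals $\mu$. ∎
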